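# Testing Juntas over the Reals with Imprecise Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Bhattacharyya, George John and Sen gave a tester for real-valued $k$-juntas under the Gaussian distribution that works when every answer has additive error $\eta=O(\varepsilon/k^2)$. They asked whether such restrictions on $\eta$ can be relaxed, whether their testers can be made tolerant, and what happens under other distributions. We address these questions for juntas with values in $[-1,1]$, for every ratio $\rho=\eta/\varepsilon$ below a small constant.

Under the Gaussian, or any known product distribution, $\mathrm{poly}(k/\varepsilon)$ queries suffice for $\rho\le c/(k^{1/6}\log 2k)$. With exact queries, the same algorithm is a polynomial-query tolerant junta tester whose two distance thresholds differ by a factor $O(k^{1/3}\log^2 2k)$. The best previous factor we know of, even for Boolean functions, is of order $k/\log k$.

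We also determine how the query complexity grows with $\rho$ in three settings, for $\varepsilon\le 1/64$ and dimension $n\ge 12k$. Up to $\mathrm{poly}(k/\varepsilon)$ factors, one-sided testing under the Gaussian takes $\exp(\Theta(\rho\sqrt k))$ queries. Up to a further factor $\log n$, distribution-free testing takes $\exp(\Theta(k\rho))$ queries with one-sided error. With two-sided error its exponent is $k\rho^2$, up to a factor $O(\log^2(1/\rho))$. These three lower bounds hold for adaptive testers.

## 1 Introduction

A property tester reads a function at a few points and decides whether the function has a property or is far from having it. When the values are real numbers, each reading carries some error. Testing under such errors goes back to work on self-testing of programs [GLR+91, EKR01], and has been developed for linear functions and polynomials on $\mathbb R^n$ [ABF+23]. Arora, Bhattacharyya, George John and Sen [ABGS26] extended it to sparse representations. The most general of these is a *$k$-junta*, a function that depends on at most $k$ variables.

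The standard junta testers search for a variable, or a small group of variables, whose change alters the function. Imprecise answers obstruct this search. The function $\varepsilon k^{-1/2}\sum_{i\le 2k}\operatorname{sgn}(x_i)$ is $\Omega(\varepsilon)$-far from every $k$-junta, yet no single variable has a certifiable effect once $\eta\ge\varepsilon/\sqrt k$. We study how many queries are needed to make up for a given lack of precision.

**Problem setting.** The unknown function $f:\mathbb R^n\to[-1,1]$ is measurable. An *$\eta$-approximate oracle* for $f$ is a fixed measurable function $\tilde f$ with $|\tilde f(x)-f(x)|\le\eta$ for all $x$. By clipping, we may assume $|\tilde f|\le1$. We call $f$ *$\varepsilon$-far* under a distribution $\mathcal D$ if $\mathbb E_{\mathcal D}|f-g|\ge\varepsilon$ for every $k$-junta $g$.

A tester knows $k,\varepsilon,\eta$. For every valid oracle, it must accept $k$-juntas and reject $\varepsilon$-far functions, each with probability at least $2/3$. It is *one-sided* if it accepts juntas with probability $1$. It is *non-adaptive* if its queries do not depend on earlier answers. Throughout,
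$$\rho=\eta/\varepsilon,\qquad 0<\varepsilon\le 1,\qquad \rho\le c,$$
where $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

**Boundedness.** Some bound on $f$ is necessary, since a tall spike on a tiny set cannot be detected. Replacing the range by $[-M,M]$ replaces $\varepsilon$ by $\varepsilon/M$ in our polynomial factors and leaves $\rho$ unchanged.

**Choice of reference distribution.** The reference distribution of [ABGS26] is $\mathcal N(0,I_n)$. Our upper bounds for it hold for every known product distribution. We also treat the *distribution-free* model, in which $\mathcal D$ is unknown and the tester may sample from it. Samples count as queries.

## 2 Our results

### 2.1 Polynomial-query testing

With exact answers, the study of junta testing began with [FKR+04], and Blais [Bla09] showed that $O(k\log k+k/\varepsilon)$ queries suffice. The tester of [ABGS26] uses $\widetilde O(k/\varepsilon)$ approximate queries and requires $\rho<1/(16k^2)$.

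**Theorem 2.1 (see Theorem 5.1).** *Under any known product distribution, $k$-juntas can be tested with $\mathrm{poly}(k/\varepsilon)$ approximate queries whenever $\rho\le c/(k^{1/6}\log 2k)$.*

A *tolerant* tester [PRR06] must also accept functions that are close to a junta on average. Blais, Canonne, Eden, Levi and Ron [BCE+19] distinguish distance $\tau\varepsilon/16$ from distance $\varepsilon$ with $O\big(k\log k/(\varepsilon\tau(1-\tau)^k)\big)$ queries. For constant $\varepsilon$, this is polynomial only when $\tau=O(\log k/k)$. The other tolerant testers we know of either enlarge the junta size in the soundness condition [BCE+19, DMN19, ITW21] or use $2^{k^{\Omega(1)}}$ queries [DMN19, ITW21, NP24, CPS25].

**Theorem 2.2 (see Theorem 5.1).** *Under any known product distribution, $\mathrm{poly}(k/\varepsilon)$ exact queries distinguish functions within distance $c\varepsilon/(k^{1/3}\log^2 2k)$ of a $k$-junta from $\varepsilon$-far functions. In particular, this holds for Boolean functions on the uniform hypercube.*

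### 2.2 One-sided and distribution-free testing

**Theorem 2.3 (see Theorem 6.1).** *Under any known product distribution, there is a one-sided non-adaptive tester with $e^{O(\rho\sqrt k)}\,\mathrm{poly}(k/\varepsilon)$ approximate queries.*

For exact Boolean queries, distribution-free junta testing costs only $\widetilde O(k/\varepsilon)$ queries [Bsh19]. With imprecise answers, both the distribution and the type of error affect the exponent.

**Theorem 2.4 (see Theorem 7.1).** *There are distribution-free testers with $e^{O(E)}\,\mathrm{poly}(k/\varepsilon)\log n$ approximate queries, where $E=k\rho^2\log^2(1/\rho)$ for two-sided error and $E=k\rho$ for one-sided error.*

### 2.3 Lower bounds

**Theorem 2.5.** *Let $\varepsilon\le1/64$ and $n\ge12k$. Testing $k$-juntas requires $\Omega(e^{cE})$ approximate queries, where:*

1. *$E=k\rho^2$ for distribution-free testers;*
2. *$E=k\rho$ for one-sided distribution-free testers;*
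3. *$E=\rho\sqrt k$ for one-sided testers under the Gaussian;*
4. *$E=(k\rho^2)^{1/3}$ for non-adaptive testers under the Gaussian.*

*Parts 1–3 allow adaptivity, and parts 1 and 4 allow two-sided error.*

The dependence on $n$ in Theorem 2.4 cannot be removed. Proposition 8.2 shows that $\Omega(\log n)$ queries are needed even for $k=1$ and $\eta=0$.

### Discussion

The table summarizes the results for constant $\varepsilon\le 1/64$. The last column omits logarithmic factors.

| Distribution | Tester | Exponent of the query complexity | Largest $\rho$ for polynomial dependence on $k$ |
|---|---|---|---|
| arbitrary | one-sided | $\Theta(k\rho)$ | $k^{-1}$ |
| arbitrary | two-sided | $\Omega(k\rho^2)$ and $O(k\rho^2\log^2\frac1\rho)$ | $k^{-1/2}$ |
| Gaussian | one-sided | $\Theta(\rho\sqrt k)$ | $k^{-1/2}$ |
| Gaussian | non-adaptive | $\Omega((\rho\sqrt k)^{2/3})$ and $O(\rho\sqrt k)$ | $k^{-1/2}$ |
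| Gaussian | adaptive, two-sided | $O(\rho\sqrt k)$ | at least $k^{-1/6}$ |

Thus Theorem 2.1 needs both adaptivity and two-sided error. Without either one, the cost at its noise level becomes $\exp(k^{\Omega(1)})$.

We prove no matching lower bound for the last row, and we leave open whether constant $\rho$ is possible there with polynomially many queries. We have not optimized polynomial factors, so the tester of [ABGS26] remains more efficient in its own range of $\rho$. All our bounds concern queries rather than running time.

### 2.4 New technical contributions

The main new tools are two selection algorithms (Lemmas 5.2 and 7.2) and a lower bound on the probability that a small resampling causes a large change (Lemma 6.2). They build on several earlier ideas.

Submodular minimization was brought to junta testing in [BCE+19]. Lemma 5.2 concerns the minimum union problem, for which Chlamtáč, Dinitz and Makarychev [CDM17] obtain approximation exponent arbitrarily close to $1/4$ when the set system is explicit. We borrow their strategy of paying for large sets and then examining neighborhoods. Our set system is hidden, and we see only noisy values of its coverage function.

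The balanced-query argument in Section 8.1 follows Svitkina and Fleischer [SF11]. The hidden fibers in Section 8.3 follow Pallavoor, Raskhodnikova and Waingarten [PRW22]. Analytic continuation in a noise parameter is familiar from trace reconstruction [DOS17, NP17].

### Organization of the paper

Section 3 outlines the proofs and Section 4 collects preliminaries. Sections 5–7 give the testers, and Section 8 gives the lower bounds.

## 3 Technical Overview

**Polynomial-query testing.** Under a product distribution, influence is a coverage function. We look for a set of low influence that contains all but $k$ variables. Submodular minimization makes progress if we know a region in which the irrelevant variables are both numerous and dense. To find such a region, we damp large Fourier sets with noise and take the variables strongly correlated with one fixed variable. If this fails, we show that some noise rate can be doubled cheaply. The total loss is about $k^{1/3}$. Applying the method to squared differences turns this into $k^{1/6}$.

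**One-sided testing.** Two answers that differ by more than $2\eta$ prove that a relevant variable changed. For a far function, this happens noticeably often when variables are resampled at rate about $\rho^2$. Analytic continuation shows that at some rate near $\delta<\rho^2$, the probability loses only a factor $e^{-O(\rho^2/\delta)}$. Avoiding $k$ given variables costs $e^{-O(k\delta)}$. Balancing the two gives the exponent $\rho\sqrt k$.

**Distribution-free testing.** We start with all variables and gradually zero them out until $k$ remain. Each decision can lose $O(\eta)$, so there must be few decisions. We therefore change the probabilities of keeping many variables at once, and compare all possible changes by reweighting one common sample.

## 4 Preliminaries

**Notation.** Logarithms are base $2$ unless written $\ln$. We write $\bar J$ for the complement of $J$, and $\operatorname{clip}$ for truncation to $[-1,1]$. We assume $n>k$. An *evaluation* of a set function $L$ at $T$ returns an independent $[0,1]$-valued random variable with mean $L(T)$.

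### 4.1 Influence and buckets

A *coverage function* has the form $\nu(T)=\sum_{S:\,S\cap T\ne\emptyset}w_S$ with $w_S\ge0$. It is monotone, subadditive and submodular.

Let $x$ be drawn from a product distribution, and let $x^T$ be obtained by resampling the coordinates in $T$. For $h:\mathbb R^n\to[-1,1]$, put
$$\mathsf{Infl}_h(T)=\mathbb E|h(x)-h(x^T)|,\qquad \mathsf{Infl}^{(2)}_h(T)=\mathbb E(h(x)-h(x^T))^2\ge \mathsf{Infl}_h(T)^2 .$$
The Efron–Stein decomposition $h=\sum_S h_S$ gives $\mathsf{Infl}^{(2)}_h(T)=2\sum_{S\cap T\neq\emptyset}\|h_S\|_2^2$; see [O'D14, Chapter 8]. Since $|a-b|=\int(\mathbf 1_{a>t}-\mathbf 1_{b>t})^2\,dt$, both influences are coverage functions.

Let $d_J(h)$ be the distance from $h$ to the functions of $x_J$. Then
$$d_J(h)\le \mathsf{Infl}_h(\bar J)\le 2d_J(h).\tag{1}$$
The first inequality follows by fixing the resampled values. The second is the triangle inequality.

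**Lemma 4.1** ([BWY15]; see also [ABGS26, Section 7]). *Let $h$ be $\gamma$-far under a product distribution. Assign the coordinates independently and uniformly to $r=1000k^2$ buckets. With probability at least $0.99$, every union $J$ of $k$ buckets satisfies $\mathsf{Infl}_h(\bar J)\ge\gamma/4$.*

*Proof.* Let $\mathcal F_t=\{J:\mathsf{Infl}_h(\bar J)<t\gamma\}$. The intersection of two members of $\mathcal F_t$ lies in $\mathcal F_{2t}$. By (1), members of $\mathcal F_1$ have more than $k$ elements.

Suppose some $J_0\in\mathcal F_{1/2}$ has fewer than $2k$ elements. These land in distinct buckets with probability at least $0.99$. A union of $k$ buckets then meets $J_0$ in at most $k$ elements, so it is not in $\mathcal F_{1/2}$.

Otherwise $\mathcal F_{1/4}$ is $2k$-intersecting. A $t$-intersecting family has $p$-biased measure at most $p^t$ when $p<1/(t+1)$ [DS05, Fri08]. The failure probability is therefore at most $\binom rk(k/r)^{2k}\le(ek/r)^k<0.01$. ∎

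After bucketing, we treat the $r$ buckets as the coordinates of a product space.

### 4.2 Submodular minimization

**Fact 4.2.** *Let $\Phi$ be submodular on at most $r$ elements, with $\Phi(\emptyset)=0$ and all marginal values in $[-3\alpha,3\alpha]$. From $\mathrm{poly}(r)$ values of $\Phi$, each accurate to $\zeta\le\alpha/(100r)$, one can find a set whose value is within $\alpha/2$ of the minimum.*

*Proof.* Run projected subgradient descent on the Lovász extension over the unit cube. Each subgradient coordinate is a difference of two values of $\Phi$. After $t$ steps, the average value of the iterates exceeds the minimum by at most $4\alpha r/\sqrt t+2r\zeta$. The value of an iterate is an average of $\Phi$ over its level sets. Take $t=(20r)^2$ and return the level set with the smallest estimate, which loses a further $2\zeta$. ∎

## 5 Testing with Polynomially Many Queries

**Theorem 5.1.** *Under any known product distribution, there are adaptive algorithms with $\mathrm{poly}(k/\varepsilon)$ queries and the following guarantees, each holding with probability at least $2/3$.*

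- *Given an approximate oracle with $\rho\le c/(k^{1/6}\log2k)$, the first accepts $k$-juntas and rejects $\varepsilon$-far functions.*
- *Given an exact oracle, the second accepts functions within distance $c\varepsilon/(k^{1/3}\log^22k)$ of a $k$-junta and rejects $\varepsilon$-far functions.*

Both algorithms apply the following lemma to an influence function on the buckets.

**Lemma 5.2.** *Let $\nu$ be a coverage function on $[r]$ with values in $[0,1]$, let $r>k$, and let $0<\alpha\le1$. Algorithm 1 makes $\mathrm{poly}(r/\alpha)$ evaluations, and either aborts or returns a set $D$ with $|D|\ge r-k$. If some $U^*$ has $|U^*|=r-k$ and $\nu(U^*)\le\alpha$, then with probability at least $0.9$ it returns $D$ with*
$$\nu(D)\le C\alpha k^{1/3}\log^2r .$$

### 5.1 Analysis of the subroutine

Set $\ell=\lceil4\log r\rceil$ and $R=3\ell k^{1/3}$. The algorithm maintains rates $\beta\in[0,\infty]^r$. Let $T_\beta$ contain each $i$ independently with probability $1-e^{-\beta_i}$. Write $\beta(S)=\sum_{i\in S}\beta_i$, and define
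$$F(\beta)=\mathbb E\,\nu(T_\beta),\qquad \nu'(T)=\mathbb E\big[\nu(T\cup T_\beta)-\nu(T_\beta)\big].$$
The residual function $\nu'$ is a coverage function with weights $w'_S=w_Se^{-\beta(S)}$. Put
$$p_i=\nu'(\{i\}),\qquad p_{ij}=\sum_{S\ni i,j}w'_S=p_i+p_j-\nu'(\{i,j\}).$$

Every value of $\nu'$ that we use is estimated to within $\zeta=\alpha/(100\ell r^2)$. Hats denote estimates. There are $\mathrm{poly}(r)$ such values, so $\mathrm{poly}(r/\alpha)$ evaluations make them all accurate with probability $0.9$. We assume this event from now on.

> **Algorithm 1: SmallUnion$(\nu,k,\alpha)$**
>
> 1. Start with $\beta=0$ and $D=\emptyset$. Let $I=\{i:\hat p_i\le2\alpha\}$, and then set $\beta_i=1/r$ for $i\in I$.
> 2. While $m:=r-k-|D|$ is positive:
>    - (a) Let $\mathcal N$ consist of $I$ and the $O(r^3)$ distinct sets $\{j\in I:\hat p_j\le a,\ \hat p_{ij}\ge b\}$ with $i\in I$ and $a,b\in\mathbb R$.
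>    - (b) For each $N\in\mathcal N$ and $u\in[r]$, use Fact 4.2 to minimize $\nu'(T)-2\alpha|T|/u$ over $T\subseteq N$, to within $\alpha/2$. The resulting sets and the singletons of $I$ are the *candidates*.
>    - (c) If a nonempty candidate has $\hat\nu'(T)\le3R\alpha\min\{1,|T|/m\}$, move one such $T$ from $I$ to $D$ and set its rates to $\infty$.
>    - (d) Otherwise, double $\beta_i$ for the $i\in I$ minimizing $\beta_i\hat p_i$.
> 3. Return $D$.
>
> Abort if an iteration starts with $I=\emptyset$, or if more than $r+2k\ell$ iterations are needed.

Assume that $U^*$ exists. Step 1 ensures $U^*\subseteq I$ and $\nu(\{i\})\le3\alpha$ for all $i\in I$. Hence, throughout the loop,
$$|I\cap U^*|\ge m,\qquad |I|\le k+m,\qquad \nu'(U^*)\le\alpha .$$
Step (c) succeeds whenever a nonempty candidate has $\nu'(T)\le2R\alpha\min\{1,|T|/m\}$. Any set it moves has $\nu'(T)\le4R\alpha\min\{1,|T|/m\}$.

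**Claim 5.3.** *If some $N\in\mathcal N$ satisfies $\max\{m,|N|\}\le R\,|N\cap U^*|$, then step (c) succeeds.*

*Proof.* Take $u=|N\cap U^*|$. The objective in step (b) is at most $-\alpha$ at $N\cap U^*$, so it is negative at the candidate $T$. Thus $T\neq\emptyset$ and $\nu'(T)<2\alpha|T|/u\le2R\alpha\min\{1,|T|/m\}$. ∎

**Claim 5.4.** *If step (c) fails, then $|I|\le2k$, every $i\in I$ has $\beta_i\le\ln 3r$, and some $i\in I$ has $\beta_ip_i\le R\alpha/k$.*

*Proof.* Claim 5.3 with $N=I$ gives $k+m>Rm$. Failure of the singletons gives $p_i>2R\alpha/m$ for all $i\in I$, while $p_i\le\alpha$ on $U^*$. Therefore
$$2R<m<2k/R,\qquad\text{and}\qquad \alpha/r\le p_i\le3\alpha e^{-\beta_i}\quad(i\in I).\tag{2}$$
The first two assertions follow. Separating the sets with $\beta(S)\le\ell$ from the others, we also obtain, for $i\in I$,
$$\sum_{j\in I}\beta_jp_{ij}=\sum_{S\ni i:\ \beta(S)<\infty}w_Se^{-\beta(S)}\beta(S)\le\ell p_i+3\alpha\ell e^{-\ell}\le2\ell p_i.\tag{3}$$

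Suppose that $\beta_jp_j>R\alpha/k$ for all $j\in I$. We will find a set satisfying the hypothesis of Claim 5.3, which is a contradiction.

By dyadic pigeonholing, there is $\sigma\ge R\alpha/m$ such that $U=\{j\in I\cap U^*:\sigma\le p_j<2\sigma\}$ has at least $m/\ell$ elements. Cauchy–Schwarz gives
$$(|U|\sigma)^2\le\Big(\sum_Sw'_S|S\cap U|\Big)^2\le\nu'(U)\sum_{i,j\in U}p_{ij}.$$
So some $i\in U$ has $\Sigma:=\sum_{j\in U}p_{ij}\ge m\sigma^2/(\ell\alpha)$.

Sort the terms of $\Sigma$ in decreasing order. Since $\sum_{u\le r}1/u\le\ell$, there is $u$ such that the $u$-th term $\theta$ satisfies
$$u\theta\ge\Sigma/\ell\ge m\sigma^2/(\ell^2\alpha).\tag{4}$$
We have $\theta\le p_i<2\sigma$. Also $\theta\ge\alpha/(\ell r^2)$, because $\Sigma\ge p_{ii}=p_i$.

Consider
$$N=\{j\in I:\hat p_j\le3\sigma,\ \hat p_{ij}\ge3\theta/4\}\in\mathcal N .$$
It contains at least $u$ elements of $U^*$. Every $j\in N$ has $p_{ij}\ge\theta/2$ and $p_j\le4\sigma$, and hence $\beta_j\ge R\alpha/(4k\sigma)$. Now (3) gives $|N|\theta\le32\ell k\sigma^2/(R\alpha)$. Combining this with (4) and (2),
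$$\frac{|N|}u\le\frac{32\ell^3k}{Rm}\le\frac{16\ell^3k}{R^2}\le R .$$
Finally, (4) and $\theta<2\sigma$ give $u\ge m\sigma/(2\ell^2\alpha)\ge R/(2\ell^2)$. Thus $m/u\le4\ell^2k/R^2\le R$, and Claim 5.3 applies. ∎

*Proof of Lemma 5.2.* After step 1, $F\le3\alpha$.

Moving $T$ increases $F$ by $\nu'(T)$ and decreases $m$ by $|T|$. The quantities $\min\{1,|T|/m\}$ therefore sum to at most $\sum_{j\le r}1/j\le\ell$. All moves together cost at most $4R\alpha\ell$.

Doubling $\beta_i$ increases $F$ by $(1-e^{-\beta_i})p_i\le\beta_ip_i$. By Claim 5.4, this is at most $R\alpha/k+2\ell\zeta\le2R\alpha/k$. The same claim shows that at most $2k$ elements are ever doubled, each at most $1+\log(r\ln3r)\le\ell$ times. All doublings together cost at most $4R\alpha\ell$.

These counts also show that the algorithm does not abort. At the end $D\subseteq T_\beta$ surely, so $\nu(D)\le F\le3\alpha+8R\alpha\ell$. ∎

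### 5.2 Analysis of the tester

*Proof of Theorem 5.1.* Form $r=1000k^2$ random buckets. Let $\Gamma=O(k^{1/3}\log^22k)$ be the approximation factor in Lemma 5.2. On sets of buckets, use
$$\nu=\tfrac14\mathsf{Infl}^{(2)}_{\tilde f},\ \ \tau=\varepsilon^2/256\quad\text{(first algorithm)},\qquad \nu=\tfrac12\mathsf{Infl}_f,\ \ \tau=\varepsilon/8\quad\text{(second algorithm)}.$$
Run SmallUnion with $\alpha=\tau/(4\Gamma)$, and reject if it aborts. Otherwise estimate $\nu(D)$ to within $\tau/4$, with failure probability $0.01$. Accept exactly when the estimate is at most $\tau/2$.

**Completeness.** Let $U^*$ consist of $r-k$ buckets containing no variable of the junta. For the first algorithm, resampling $U^*$ changes $\tilde f$ by at most $2\eta$, so $\nu(U^*)\le\eta^2\le\alpha$. For the second, (1) gives $\nu(U^*)\le\alpha$. Lemma 5.2 yields $\nu(D)\le\tau/4$ with probability at least $0.9$.

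**Soundness.** If $f$ is $\varepsilon$-far, then $\tilde f$ is $(\varepsilon/2)$-far. Apply Lemma 4.1 to $\tilde f$ in the first case and to $f$ in the second. With probability at least $0.99$, every set of at least $r-k$ buckets has $\nu\ge\tau$.

**Query complexity.** Each evaluation takes two queries, and $r/\alpha=\mathrm{poly}(k/\varepsilon)$. ∎

## 6 Testing with One-Sided Error

**Theorem 6.1.** *Under any known product distribution, and for $\rho\le1/32$, Algorithm 2 is a non-adaptive one-sided tester with $e^{O(\rho\sqrt k)}\,\mathrm{poly}(k/\varepsilon)$ queries.*

By increasing $\eta$ if necessary, assume that $s:=32\rho\sqrt k\ge1$. Put $r=1000k^2$ and $\lambda=\eta^2e^{-13s}/r$.

> **Algorithm 2: One-Sided-Junta**
>
> 1. Form $r$ random buckets.
> 2. Repeat $\lceil Ck\log r/\lambda\rceil$ times. Choose $t$ uniformly in $[0,2]$, and put each bucket in $T$ independently with probability $1-e^{-t}$. Draw $x$ and $x^T$. Record $T$ if $|\tilde f(x)-\tilde f(x^T)|>2\eta$.
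> 3. Accept exactly when some set of $k$ buckets intersects every recorded set.

**Lemma 6.2.** *Let $U$ be a set of buckets with $\mathsf{Infl}_{\tilde f}(U)\ge\varepsilon/8$. Let $\Delta_t$ be the change in $\tilde f$ when each bucket of $U$ is resampled independently with probability $1-e^{-t}$. Then some $t\le s/k$ satisfies*
$$\Pr[|\Delta_t|>2\eta]\ge10\eta^2e^{-12s}.$$

*Proof.* Set $z_0=s^2/k=1024\rho^2\le1$ and $\delta=s/(2k)\le z_0/2$. For $\operatorname{Re}z\ge0$, define
$$V(z)=2\sum_S\|\tilde f_S\|_2^2\,(1-e^{-z|S\cap U|}),$$
so that $V(t)=\mathbb E\Delta_t^2$ for real $t\ge0$. For $j\ge0$ we have $1-e^{-jz_0}\ge\frac12\min\{1,jz_0\}$ and $|1-e^{-jz}|\le\min\{2,j|z|\}$. These give
$$V(z_0)\ge\frac{z_0}2\Big(\frac\varepsilon8\Big)^2=8\eta^2,\qquad |V(z)|\le4\,|1+z/z_0|\,V(z_0).\tag{5}$$

Let $\Xi$ be the $4\eta$-periodic function equal to $y^2$ on $[-2\eta,2\eta]$. Its Fourier series $\sum_jc_je^{i\omega_jy}$ has $c_0=4\eta^2/3$ and $|c_j|=8\eta^2/(\pi j)^2$ for $j\ne0$, so $\sum_j|c_j|=4\eta^2$. Hence $\mathbb E\,\Xi(\Delta_t)$ extends to the analytic function
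$$W(z)=\sum_jc_j\sum_S\big\|(e^{i\omega_j\tilde f})_S\big\|_2^2\,e^{-z|S\cap U|},\qquad |W(z)|\le4\eta^2 .$$
The difference $y^2-\Xi(y)$ lies in $[0,y^2]$ and vanishes for $|y|\le2\eta$. Therefore
$$0\le V(t)-W(t)\le4\Pr[|\Delta_t|>2\eta]\qquad(t\ge0).\tag{6}$$

By (5), the function
$$\phi(z)=\frac{V(z)-W(z)}{5V(z_0)(1+z/z_0)}$$
has modulus at most $1$ on the right half-plane, and $\phi(z_0)\ge1/20$. Let $\gamma>0$ be the maximum of $|\phi|$ on $[\delta,2\delta]$, and put
$$G(z)=\frac1\delta\int_\delta^{2\delta}\ln\left|\frac{z+t}{z-t}\right|dt .$$
In the right half-plane, $G$ is continuous, nonnegative, and harmonic off $[\delta,2\delta]$. It vanishes on the imaginary axis, and
$$G\le2\int_0^{1/2}\ln(1+4/y)\,dy<4,\qquad G(z_0)\ge2\delta/z_0 .$$

The function $\ln|\phi|-\frac14G\ln\gamma$ is subharmonic and bounded above on the slit half-plane, and it is at most $0$ on the boundary. By the maximum principle it is at most $0$ at $z_0$. This gives $\gamma\ge20^{-2z_0/\delta}=20^{-4s}\ge e^{-12s}$.

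At a point $t\in[\delta,2\delta]$ attaining $\gamma$, we get $V(t)-W(t)\ge40\eta^2e^{-12s}$. Apply (6). ∎

*Proof of Theorem 6.1.* **Completeness.** Every recorded set contains a bucket with a relevant variable. A $k$-junta has at most $k$ such buckets, so it is always accepted.

**Soundness.** Assume the conclusion of Lemma 4.1 for $\tilde f$, which is $(\varepsilon/2)$-far. Fix a set $J$ of $k$ buckets, and let $t^*\le s/k\le1$ be given by Lemma 6.2 for $U=\bar J$.

At parameter $t^*$, the set $T$ avoids $J$ with probability $e^{-kt^*}\ge e^{-s}$. Given this, it is recorded with probability at least $10\eta^2e^{-12s}$. Couple the different values of $t$ by giving each bucket an exponential clock. For $t\in[t^*,t^*+1/r]$, no further clock rings with conditional probability at least $1/e$.

So each repetition records a set disjoint from $J$ with probability at least $10\eta^2e^{-13s}/(2er)\ge\lambda$. A union bound over the at most $r^k$ choices of $J$ proves soundness.

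**Query complexity.** Since $\eta^2\ge\varepsilon^2/(1024k)$, there are $O(e^{13s}k^4\varepsilon^{-2}\log2k)$ queries. ∎

## 7 Distribution-Free Testing

**Theorem 7.1.** *There is a two-sided distribution-free tester with $e^{O(k\rho^2\log^2(1/\rho))}\,\mathrm{poly}(k/\varepsilon)\log n$ queries, and a one-sided one with $e^{O(k\rho)}\,\mathrm{poly}(k/\varepsilon)\log n$ queries.*

Call $L:2^{[n]}\to[0,1]$ *$(k,\alpha)$-stable* if $L([n])=0$ and there is a $k$-set $J^*$ such that $|L(B)-L(B')|\le\alpha$ whenever $B\cap J^*=B'\cap J^*$. We do not assume that $L$ is monotone or submodular.

**Lemma 7.2.** *For $0<\alpha\le1$ and an integer $R\ge2$, there is an algorithm that makes $e^{O(k/R^2)}\,\mathrm{poly}(k,R,1/\alpha)\log n$ evaluations of $L$ and returns a set $J$ with $|J|\le k$. If $L$ is $(k,\alpha)$-stable, then $L(J)\le C\alpha R\log R$ with probability at least $0.9$.*

### 7.1 Analysis of the subroutine

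For $p\in[0,1]^n$, let $B\sim p$ contain each $i$ independently with probability $p_i$, and put $F(p)=\mathbb E\,L(B)$. By coupling, stability implies
$$|F(p)-F(p')|\le\alpha\quad\text{whenever $p$ and $p'$ agree on }J^*.\tag{7}$$

We use two procedures, each with failure probability $\delta$.

**Simultaneous estimation.** Suppose every $p$ in a family $\mathcal P$ satisfies
$$\chi(p,\bar p):=\sum_{i:\,p_i\ne\bar p_i}\frac{(p_i-\bar p_i)^2}{\bar p_i(1-\bar p_i)}\le\Lambda .$$
Then the likelihood ratio of $p$ to $\bar p$ has second moment at most $e^\Lambda$. Sample from $\bar p$, reweight, and take medians of means. This estimates $F(p)$ to within $\alpha$ for all $p\in\mathcal P$, using $O(e^\Lambda\alpha^{-2}\log(|\mathcal P|/\delta))$ evaluations.

**Rounding.** Let $\mathcal E$ be a known event with $\Pr_{B\sim p}[\mathcal E]\ge1/2$. By Markov's inequality, a sample lies in $\mathcal E$ and has $L(B)\le\mathbb E[L\mid\mathcal E]+\alpha$ with probability at least $\alpha/4$. Draw $O(\alpha^{-1}\log(1/\delta))$ sets, estimate each value to within $\alpha$, and keep the best set in $\mathcal E$. It satisfies
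$$L(B)\le F(p)/\Pr[\mathcal E]+3\alpha .$$
If no sample lies in $\mathcal E$, the whole algorithm returns $\emptyset$.

*Proof of Lemma 7.2.* Put $s=k/R^2$. The algorithm has three stages and $O(R\log R)$ steps, whether or not $L$ is stable. We take $\delta=c/(R\log R)$, and analyze the case in which $L$ is stable and no step fails.

**Stage 1: from $n$ variables to $2k$.** Each variable has a level $a_i\in\{0,\dots,R\}$, initially $0$, and $p_i=\cos^2(\pi a_i/2R)$. Let $p'$ result from raising every level below $R$ by one, and let $\bar p=(p+p')/2$.

For a $k$-set $J$, let $p^J$ equal $p$ on $J$ and $p'$ elsewhere. For a vector $v$ and a $k$-set $K$, let $v[K]$ equal $v$ on $K$ and $\bar p$ elsewhere. Whenever $p_i\neq p'_i$,
$$\frac{(p_i-p'_i)^2}{4\bar p_i(1-\bar p_i)}\le\big(\sqrt{p_i}-\sqrt{p'_i}\big)^2+\big(\sqrt{1-p_i}-\sqrt{1-p'_i}\big)^2\le\Big(\frac\pi{2R}\Big)^2 .$$
So all the vectors $p^J[K]$ and $p[K]$ have $\chi(\cdot,\bar p)=O(s)$, and there are at most $2n^{2k}$ of them. Estimate all the differences
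$$\Delta(J,K)=F(p^J[K])-F(p[K])$$
to within $2\alpha$. Choose $J$ minimizing $\max_K\hat\Delta(J,K)$, and replace $p$ by $p^J$.

By (7), $\Delta(J^*,K)\le\alpha$ for every $K$. The chosen $J$ therefore has $\Delta(J,J^*)\le5\alpha$. Two more applications of (7) give $F(p^J)\le F(p)+7\alpha$.

Perform $2R$ such steps. A variable that still has $p_i>0$ belonged to the chosen set more than $R$ times, so there are fewer than $2k$ such variables. Rounding gives a set $I$ with $|I|\le2k$ and $L(I)=O(\alpha R)$.

**Stage 2: reducing the excess.** Write $|I|=k+m$ and $m_0=\max\{k/R,1024\}$. While $m>m_0$, run the following phase.

Put $h=\lceil\log(2k/m)\rceil$ and define
$$\gamma_0=0,\qquad\gamma_j=2^{j-h}\ \ (1\le j\le h),\qquad\gamma_j=(j-h+1)^2\ \ (j\ge h),\qquad d_j=\min\{\tfrac14,\gamma_js/m\}.$$
Checking each range of $j$ gives $(\gamma_{j+1}-\gamma_j)^2\le9(\gamma_j+m/k)$. Hence
$$(d_{j+1}-d_j)^2\le9(s/m)(d_j+R^{-2}).\tag{8}$$

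Give each $i\in I$ a new level $a_i=0$. Set $p_i=1-d_{a_i}$ on $I$ and $p_i=0$ elsewhere. For an $m$-set $U\subseteq I$, let $p^{U}$ now denote the result of raising the levels in $U$ by one.

Take $\bar p_i=p_i-R^{-2}$ on $I$ and $\bar p_i=0$ elsewhere. Then $\bar p_i(1-\bar p_i)\ge(d_{a_i}+R^{-2})/2$ on $I$, and (8) gives
$$\chi(p^U,\bar p)\le 2k\cdot2R^{-2}+m\cdot18s/m=22s .$$
Estimate every $F(p^U)$ and move to the one with the smallest estimate. Some $U$ avoids $J^*$, so $F$ increases by at most $3\alpha$. Repeat until $\sum_{i\in I}d_{a_i}\ge m/8$.

Suppose this condition still fails after $t$ steps. Fewer than $m/2$ variables then have $d_{a_i}=1/4$. The other variables of $I$ satisfy
$$\sum a_i\ge tm/2,\qquad\sum(a_i-h)_+^2\le m^2/(8s).$$
By Cauchy–Schwarz, $tm/2\le2kh+mR/2$. The phase therefore has at most $1+R+4kh/m$ steps.

For $B\sim p$, the number $|I\setminus B|$ has mean at least $m/8$ and variance at most its mean. So it is at least $m/16$ with probability at least $1-32/m$. Round with this event to obtain the next $I$.

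Each phase multiplies $m$ by at most $15/16$. There are thus $O(\log R)$ phases, each with $h=O(\log R)$, and the values $k/m$ sum to at most $16R$. This gives $O(R\log R)$ steps in total. The rounding factors $(1-32/m)^{-1}$ have product at most $\exp(64\sum1/m)\le e$. The stage ends with $L(I)=O(\alpha R\log R)$.

**Stage 3: the last variables.** Put $b=\lceil s/\log R\rceil$. While $m>0$, we delete $\min\{b,m\}$ variables at a time. A uniformly random subset $T\subseteq I$ of this size avoids $J^*$ with probability at least
$$\binom{k+b}{b}^{-1}\ge\big(e(1+R^2\log R)\big)^{-b}=e^{-O(s)}R^{-O(1)} .$$
Sample enough subsets to include such a $T$. Estimate each $L(I\setminus T)$ to within $\alpha$, and delete the best subset. Each step costs at most $3\alpha$, and there are at most $\lceil m_0/b\rceil=O(R\log R)$ steps. Return the final $I$. ∎

### 7.2 Analysis of the testers

Let $x|_B$ be $x$ with the coordinates outside $B$ set to zero. For $|J|\le k$, the function $x\mapsto\tilde f(x|_J)$ is a $k$-junta. So if $f$ is $\varepsilon$-far, then
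$$\mathbb E_{x\sim\mathcal D}|\tilde f(x)-\tilde f(x|_J)|\ge\varepsilon-\eta\ge3\varepsilon/4\qquad(|J|\le k).\tag{9}$$

*Proof of Theorem 7.1, two-sided error.* By increasing $\eta$, assume $\rho\ge c/k$. This adds only $O(1)$ to the claimed exponent. Apply Lemma 7.2 to
$$L(B)=\tfrac12\,\mathbb E_{x\sim\mathcal D}|\tilde f(x)-\tilde f(x|_B)|,$$
with $\alpha=\eta$ and the largest $R$ satisfying $C\eta R\log R\le\varepsilon/8$. Estimate $L(J)$ to within $\varepsilon/16$, and accept if the estimate is at most $\varepsilon/4$.

**Completeness.** If $f$ is a $k$-junta, then $L$ is $(k,\eta)$-stable. So $L(J)\le\varepsilon/8$ with probability at least $0.9$.

**Soundness.** By (9), every possible output has $L(J)\ge3\varepsilon/8$.

**Query complexity.** We have $R=O(k)$ and $1/R=O(\rho\log(1/\rho))$. ∎

*Proof of Theorem 7.1, one-sided error.* Let $N=\min\{\lfloor1/(8\rho)\rfloor,2k\}\ge2$. Maintain a family $\mathcal V$, initially containing all $k$-sets.

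In each round, draw $J$ uniformly from $\mathcal V$, a point $x\sim\mathcal D$, a uniformly random partition $W_1,\dots,W_N$ of $[n]$, and a uniform $j\in[N]$. Put $B_t=J\cup\bigcup_{i>t}W_i$. If
$$|\tilde f(x|_{B_{j-1}})-\tilde f(x|_{B_j})|>2\eta,\tag{10}$$
delete from $\mathcal V$ every set disjoint from $W_j$. Reject if $\mathcal V$ becomes empty. Accept after $\lceil C\gamma^{-2}k\log n\rceil$ rounds, where $\gamma=\frac{\varepsilon}{4N}(1-1/N)^k$.

**Completeness.** A set containing all the relevant variables is never deleted.

**Soundness.** By (9), with probability at least $\varepsilon/4$ the values at $B_0$ and $B_N$ differ by more than $\varepsilon/4\ge2\eta N$. So (10) holds with probability at least $\varepsilon/(4N)$.

Let $\mathcal E$ be the event that (10) holds and $W_j\cap J=\emptyset$. Condition (10) does not depend on how $J$ is partitioned, so $\Pr[\mathcal E]\ge\gamma$. Since $J$ and $W_j$ are independent, the fraction of $\mathcal V$ disjoint from $W_j$ is at least $\Pr[\mathcal E\mid W_j]$. The expected fraction deleted is therefore at least
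$$\mathbb E\big[\Pr[\mathcal E\mid W_j]^2\big]\ge\gamma^2 .$$
After the last round, $\mathbb E|\mathcal V|\le1/3$.

**Query complexity.** We have $1/\gamma\le(8k/\varepsilon)e^{2k/N}$ and $k/N=O(1+k\rho)$. ∎

## 8 Lower Bounds

We now prove Theorem 2.5. We may assume that the exponent $E$, and hence $k$, exceeds a large constant. Adding independent dummy coordinates preserves the distance to $k$-juntas, so it suffices to work in dimension at most $12k$. In Sections 8.1–8.3 all functions depend only on the signs of the coordinates, and we describe them on $\{\pm1\}^n$.

### 8.1 Distribution-free testers

Let $n=12k$. Let $d$ be normalized Hamming distance, and let $d_J$ be normalized Hamming distance on the coordinates in $J$. Put $\varphi(u)=\max\{0,1-16u\}$. Choose independent uniform centers $z^1,\dots,z^M\in\{\pm1\}^n$, uniform signs $\sigma_1,\dots,\sigma_M$, and a uniform $k$-set $J$. Let $\mathcal D$ be uniform on the centers, and define
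$$H(x)=2\varepsilon\sum_a\sigma_a\varphi(d(x,z^a)),\qquad H_J(x)=2\varepsilon\sum_a\sigma_a\varphi(d_J(x,z^a)).$$

**No instances.** Take $M=4^k$ and $f=\tilde f=H$. By Hoeffding's inequality, the centers are pairwise at distance at least $1/8$, except with probability $16^ke^{-9n/32}=e^{-\Omega(k)}$. The summands of $H$ then have disjoint supports, and $H(z^a)=2\varepsilon\sigma_a$.

A closest junta under $\mathcal D$ can be taken to have values $\pm2\varepsilon$, and there are at most $2^{n+2^k}$ such juntas. Each agrees with more than three quarters of the labels with probability at most $e^{-M/8}$. So $f$ is $\varepsilon$-far except with probability $e^{-\Omega(k)}$.

**Yes instances.** Take $M=\lceil e^{k/10}\rceil$ and $f=H_J$. The oracle returns $H(x)$ if $|H(x)-H_J(x)|\le\eta$, and $H_J(x)$ otherwise. The centers are pairwise at distance at least $1/8$ in both $d$ and $d_J$, except with probability $2M^2e^{-9k/32}=e^{-\Omega(k)}$.

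*Proof of Theorem 2.5(1).* Fix the coins of a $q$-query tester, and give it $q$ samples in advance. In both experiments the sampled indices are distinct except with probability $q^2e^{-k/10}$.

Consider an ideal run in which the samples are independent uniform centers and the oracle uses only the sampled summands of $H$. Its queries are independent of $J$ and of the unsampled centers. We bound two bad events for this run.

First, some query may lie within $1/16$ of an unsampled center. Here we use $d$ in the no experiment, and either distance in the yes experiment. The probabilities are at most $q4^ke^{-49n/128}$ and $2q\lceil e^{k/10}\rceil e^{-49k/128}$, respectively.

Second, some query $x$ and sampled center $z$ may have $|d(x,z)-d_J(x,z)|>\rho/64$. By Hoeffding's inequality for sampling without replacement, this has probability at most $2q^2e^{-k\rho^2/2048}$.

Suppose the centers are separated and neither event occurs. In the no experiment, the oracle gives the ideal answers. In the yes experiment, at most two centers contribute to $H(x)-H_J(x)$ at any query, so
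$$|H(x)-H_J(x)|\le2\cdot2\varepsilon\cdot16\cdot\rho/64=\eta .$$
This oracle also gives the ideal answers. The two acceptance probabilities therefore differ by $O(q^2e^{-ck\rho^2})$, which proves the bound. ∎

### 8.2 One-sided testers

**Lemma 8.1.** *Let $f$ be $\varepsilon$-far and depend only on the signs of its $n$ coordinates. Suppose that any two sign patterns with $|f(x)-f(y)|>2\eta$ differ in at least $t$ positions. Then a one-sided tester needs at least $e^{kt/(2n)}$ queries.*

*Proof.* Give the tester the exact oracle for $f$. There are finitely many sets of sign patterns. So for some set $Q$ of at most $q$ patterns, the tester has positive probability of querying only patterns in $Q$ and rejecting.

A uniform $k$-set misses $t$ given positions with probability at most $e^{-kt/n}$. If $q^2<e^{kt/n}$, then some $k$-set $J$ separates every pair in $Q$ whose values differ by more than $2\eta$.

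For each pattern on $J$, let $g$ be the midpoint of the range of $f$ on the corresponding members of $Q$, or $0$ if there are none. Then $g$ is a $k$-junta. The function equal to $f$ on $Q$ and to $g$ elsewhere is an $\eta$-approximate oracle for $g$. The tester rejects this oracle with positive probability, a contradiction. ∎

*Proof of Theorem 2.5(2).* Fix an $\varepsilon$-far no instance from Section 8.1 with separated centers. One sign flip changes it by at most $64\varepsilon/n$. Apply Lemma 8.1 with $t=\rho n/32$. ∎

*Proof of Theorem 2.5(3).* Let $n=2k$, $Y=2\varepsilon k^{-1/2}\sum_i\operatorname{sgn}(x_i)$ and $f=\operatorname{clip}(Y)$. By symmetry and Khintchine's inequality, $Y$ is at distance at least $\sqrt2\,\varepsilon$ from every $k$-junta. Also $\mathbb E|Y-f|\le\mathbb EY^2/4=2\varepsilon^2$, so $f$ is $\varepsilon$-far. Apply Lemma 8.1 with $t=\rho\sqrt k/2$. ∎

### 8.3 Non-adaptive testers

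*Proof of Theorem 2.5(4).* Let $n=2k$ and $t=\lceil(k\rho^2)^{1/3}\rceil$, so that $t^2\le k$.

Markov's polynomial inequality says that $|P'(1)|\le t^2\max_{[-1,1]}|P|$ when $\deg P\le t$. By the Hahn–Banach theorem, there is a signed measure $w=w_+-w_-$ on $[-1,1]$, of total variation at most $t^2$, such that
$$\int\theta^j\,dw(\theta)=j\qquad(0\le j\le t).\tag{11}$$

Let $j$ denote the Hamming distance between two points of $\{\pm1\}^k$. For $|\theta|\le1$, the kernel $\theta^j$ is positive semidefinite. So there are centered Gaussian fields $\xi_\pm$ on this cube with covariances $\int\theta^j\,dw_\pm$. Their variances are at most $t^2/2$, since $w$ has total mass zero. Independently, take $Z\sim\mathcal N(0,k/2)$ and $g\sim\mathcal N(0,I_k/2)$, and put
$$X_{\rm yes}(u)=Z+\xi_-(u),\qquad X_{\rm no}(u)=\langle g,u\rangle+\xi_+(u).$$
The linear term has covariance $k/2-j$. By (11), the two fields have the same law on every set of diameter at most $t$.

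Choose a uniform $k$-set $J$. On each of the $2^k$ fibers obtained by fixing $x_J$, place an independent copy of the field. Let $\Psi(y)=64\varepsilon\operatorname{clip}(y/(4\sqrt k))$.

- The no instance is $\Psi(X_{\rm no})$, with the exact oracle.
- The yes instance is the $k$-junta $\Psi(Z)$. Its oracle is $\Psi(Z+\xi')$, where $\xi'$ is $\xi_-$ truncated to absolute value $\rho\sqrt k/16$. This oracle is $\eta$-approximate.

Fix $q$ queries. The probability that two of them lie in one fiber at distance more than $t$ is at most $q^22^{-t}$. The probability that truncation of $\xi_-$ affects a query is at most $2qe^{-k\rho^2/(256t^2)}$. So the two answer distributions are within $O(q^2e^{-ct})$ in total variation.

It remains to show that the no instance is far. Put $h=\operatorname{clip}(X_{\rm no}/(4\sqrt k))$ and fix a $k$-set $U$. With probability at least $1/2$, the points $x$ and $x^U$ differ in at least $k/2$ positions. The difference of their field values then has variance at least $k$, whether or not they share a fiber. Each scaled value has variance at most $1/16$, so clipping changes it by at most $1/64$ in expectation. Therefore
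$$\mathbb E\,\mathsf{Infl}_h(U)\ge\tfrac18\sqrt{2/\pi}-\tfrac1{32}\ge\tfrac1{16}.$$

Changing one fiber changes this influence by at most $4\cdot2^{-k}$. By McDiarmid's inequality, the influence is below $1/32$ with probability at most $\exp(-2^{k-13})$. A union bound over the at most $4^k$ sets $U$, followed by (1), shows that $64\varepsilon h$ is $\varepsilon$-far with probability $1-o(1)$. ∎

### 8.4 Dependence on the dimension

**Proposition 8.2.** *Distribution-free testing of $1$-juntas on $\mathbb R^n$ requires $\Omega(\log n)$ queries, even with $\eta=0$ and $\varepsilon=1$.*

*Proof.* Let $\mathcal D$ be uniform on points $z^{a,\sigma}$, where $a\in\mathbb Z_M$, $\sigma=\pm1$, and $M\ge n$ is large. Choose $i\in[n]$ uniformly.

In a yes instance, all entries of all points are independent and uniform in $[0,1]$. The function is the $1$-junta
$$f(y)=\sum_{a,\sigma}\sigma\,\mathbf 1[y_i=z_i^{a,\sigma}].$$

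In a no instance, the positive points are drawn in the same way, and $z^{a,-}_j=z^{a+j,+}_j$. A summand of $f$ now counts only if $y$ agrees with $z^{a,\sigma}$ in at least two coordinates. Distinct points share at most one entry, so $f(z^{a,\sigma})=\sigma$. Each value of each coordinate occurs once with each sign, so $f$ is $1$-far from every $1$-junta.

For large $M$, the indices $a$ of $q$ samples are pairwise more than $2n$ apart with probability at least $0.99$. The samples then have the same law in both cases, and an unsampled point shares at most one entry with them in total. Entries absent from the samples are almost surely never guessed. The two answers to a query can therefore differ only if the query agrees with some sample in coordinate $i$ and nowhere else.

Given the samples and the coins, the tester is a ternary decision tree with at most $3^q$ query nodes. Each node has at most $q$ such coordinates, and $i$ is independent of the tree. Hence $q3^q/n=\Omega(1)$. ∎
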